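\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TM}{\mathsf{M}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Range}{\operatorname{Range}}

\title{The linear convergence rate of Proximal-Tracking and ADMM\\ is not computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

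\begin{document}
\maketitle

\begin{abstract}
Yuan and Xiao \cite{YX} proved that Proximal-Tracking converges linearly under strong convexity and calmness, and that strong convexity alone is not enough. This leaves two questions: what is the true rate, and exactly when is it linear? We prove that neither has an algorithmic answer, on any fixed network and for any fixed penalty. The rate cannot be computed to a prescribed accuracy, even for smooth, strongly convex, piecewise quadratic costs with rational data. If two agents also carry the term $\frac23|t|^{3/2}$ in one coordinate, linear convergence itself is undecidable. For ADMM on strongly convex quadratic programs with sign constraints, no algorithm can distinguish a rate below $0.51$ from a rate above $0.99$.
\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize the sum of their private costs by alternating local computation with averaging over a network. For smooth costs, EXTRA \cite{EXTRA} and gradient tracking \cite{DIGing} reach the exact solution with a constant step size. The Proximal-Tracking method of Falsone and Prandini \cite{FP} does so for nonsmooth and locally constrained costs, with any value of its penalty parameter.

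Yuan and Xiao \cite{YX} recently bounded the contraction factor of this method under strong convexity and calmness. They also gave a strongly convex example, containing the term $\frac23|t|^{3/2}$, whose error decays only like $k^{-2}$. The theory of the alternating direction method of multipliers (ADMM) has a similar shape. There are rate bounds for quadratic programs \cite{GTSJ,RD} and bounds that are tight over a class of functions \cite{GB}. At a nondegenerate solution, the local rate is governed by the spectrum of a matrix \cite{Boley,LFP}. Recent work obtains linear convergence from weaker or more easily verified conditions \cite{KJY,DLY} and studies degenerate problems \cite{DILY}.

None of these results determines the rate of a general given problem, or says exactly which problems are solved linearly. In this paper we show that no effective result can do so.
\begin{enumerate}
\item[(i)] On every network and for every penalty, the rate of Proximal-Tracking is not a computable function of the problem, even among problems that satisfy all the assumptions of \cite{YX} (Theorem \ref{th:rate}).
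\item[(ii)] Once the term from the example of \cite{YX} is allowed, it is undecidable whether the method, started from zero as in \cite{YX}, converges linearly (Theorem \ref{th:linear}).
\item[(iii)] For ADMM on strongly convex quadratic programs and any fixed $\varepsilon\in(0,\frac14)$, it is undecidable whether the rate is at most $\frac12+\varepsilon$ or at least $1-\varepsilon$ (Theorem \ref{th:admm}).
\end{enumerate}
In (i) and (iii) the rate is the worst case over all initial points, so no information is hidden in the initialization. To our knowledge, these are the first undecidability results for convergence rates of convex splitting methods.

The closest earlier work is that of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}, who proved that stability of saturated linear systems is undecidable. We follow them in reducing from Hooper's immortality problem \cite{Hooper}. We also use the standard affine encoding of Turing machines \cite{Moore} and Bennett's history tape \cite{Bennett}. \v{S}\'ima and Orponen \cite{SO} showed that symmetric networks can carry out bounded computations with the help of a clock. These results do not apply to our iterations, which are derived from convex functions and always converge. Our conclusions are also stronger in kind than the undecidability of threshold questions for the joint spectral radius \cite{BT}, since that quantity can be approximated to any accuracy. The new ingredients are a gradient feedback that runs a machine forever, an inhibitor that shuts off every trajectory other than a correct infinite computation, and an exact realization of this feedback inside the algorithms.

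Section \ref{sec:prel} fixes the problem classes and recalls the algorithm. Section \ref{sec:feedback} constructs the feedback system, Section \ref{sec:rate} applies it to Proximal-Tracking, and Section \ref{sec:admm} treats ADMM.

\medskip\noindent\textbf{Notation.} We write $t_+:=\max\{t,0\}$ and $h(t):=\frac12t_+^2$. A rational function $G(\zeta)$ without a pole at $0$ is identified with its sequence of Taylor coefficients $G[j]$. It acts on sequences by convolution, $(Gv)^k=\sum_{j\ge0}G[j]v^{k-j}$, so $\zeta$ is the unit delay. Sequences indexed by $k\ge0$ are extended by zero. Absolute values and inequalities of sequences are termwise, and $\|G\|_1:=\sum_j|G[j]|$. We write $u\lesssim v$ if $u^k\le v^k+C(k+1)^C$ for some $C$ and all $k\ge0$. This relation is preserved by convolution with a nonnegative, polynomially bounded sequence.

\section{Preliminaries}\label{sec:prel}

\subsection{Problem formulation and assumptions}

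A network of $N\ge2$ agents solves
\begin{equation}\label{eq:P}
\min_{z\in\bR^n}\ \sum_{i=1}^Nf_i(z).
\end{equation}
The network and the penalty are fixed. The dimension $n$ and the costs form the input.

\begin{assumption}\label{as:net}
The mixing matrix $\cW\in\bR^{N\times N}$ is rational, symmetric, doubly stochastic and positive semidefinite, and its graph is connected. The penalty $c>0$ is rational.
\end{assumption}

Let $\cQ$ be the class of problems \eqref{eq:P} with rational data and costs
\[
f_i(z)=\tfrac12z^\top H_iz+b_i^\top z+\sum_j\alpha_{ij}\,h(a_{ij}^\top z-e_{ij}),\qquad H_i\succ0,\quad\alpha_{ij}\ge0 .
\]
These costs are strongly convex with Lipschitz gradients. They therefore satisfy the assumptions of \cite{YX}, with calmness holding globally. The class $\cQ^+$ is obtained from $\cQ$ by adding $\frac23|t|^{3/2}$ to $f_1$ and $f_2$, where $t$ is one coordinate of $z$.

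\subsection{Proximal-Tracking and its compact form}

Put $W:=\cW\otimes I_n$, and let bold symbols stack the variables of the agents. Starting from any $\bz^0$ and any $\bg^0=\bq^0$, Proximal-Tracking iterates
\[
\bz^{k+1}=W\bz^k-c\bg^{k+1},\qquad \bg^{k+1}=W\bg^k+\bq^{k+1}-\bq^k,\qquad q_i^{k+1}=\nabla f_i(z_i^{k+1}).
\]
Each step amounts to one proximal evaluation per agent. Let $\bz^*$ stack $N$ copies of the solution. The \emph{rate} of the problem is
\begin{equation}\label{eq:rho}
\rho:=\sup_{\text{initial points}}\ \limsup_{k\to\infty}\|\bz^k-\bz^*\|^{1/k}.
\end{equation}

Only the products $cf_i$ matter, so we take $c=1$. In $\cQ^+$ this multiplies the term $\frac23|t|^{3/2}$ by $c$. Replacing every $f_i$ by $c^{-4}f_i(c^2\,\cdot)$ removes that factor and only rescales the iterates.

As in \cite{YX}, eliminating $\bg$ gives
\begin{equation}\label{eq:PT}
\bz^{k+1}=W^2\bz^k-\bq^{k+1}-(I-W)\by^k,\qquad \by^{k+1}=\by^k+(I-W)\bz^{k+1},
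\end{equation}
where $\by^0$ is the projection of $-W\bz^0-\bq^0$ onto $\Range(I-W)$. Thus every state $(\bz,\by)$ with $\by\in\Range(I-W)$ is an admissible start.

If every $f_i$ is minimized at $0$, then $\langle\bq^{k+1},\bz^{k+1}\rangle\ge0$. Since $W^2+(I-W)^2\preceq I$, we then get from \eqref{eq:PT}
\begin{equation}\label{eq:fejer}
\begin{split}
\|\by^{k+1}\|^2-\|\by^k\|^2&\le2\langle W\bz^{k+1},W\bz^k\rangle-2\|\bz^{k+1}\|^2+\|(I-W)\bz^{k+1}\|^2\\
&\le\|\bz^k\|^2-\|\bz^{k+1}\|^2 .
\end{split}
\end{equation}

\subsection{Turing machines}

A Turing machine $\TM$ is \emph{immortal} if it runs forever from some configuration, with an arbitrary state and an arbitrary infinite tape. Otherwise it is \emph{mortal}. Hooper \cite{Hooper} proved that immortality is undecidable. By compactness of the configuration space, an immortal machine has a run indexed by all of $\bZ$, and the runs of a mortal machine have bounded length.

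\begin{lemma}\label{lem:TM}
From $\TM$ one can compute a set $\Omega\subset\{1\}\times\bR^4$ that is a product of finite unions of compact rational intervals, a rational linear form $\iota$, and finitely many rational matrices $A_j^\pm$ that preserve the first coordinate, with the following properties. For each $r\in\Omega$ there is an integer $j$ with $|\iota(r)-j|\le\frac14$. Setting $\Phi^\pm(r):=A_j^\pm r$, we have:
\begin{enumerate}
\item[(a)] if $\TM$ is immortal, some sequence $(r_l)_{l\in\bZ}$ in $\Omega$ satisfies $r_{l\pm1}=\Phi^\pm(r_l)$;
\item[(b)] if $\TM$ is mortal, the $\Phi^+$-orbits contained in $\Omega$ have bounded length.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{rule} is a triple consisting of a nonhalting state, the scanned symbol and its left neighbor. Number the states, the symbols and the $R$ rules from $0$, with the halting state last. For a large integer $b$, encode a stack $d_0d_1\dots$ by $\sum_id_ib^{-i}$, and put
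\[
r=(1,\ \text{state},\ \text{left tape},\ \text{right tape},\ \text{history}).
\]
The right tape begins with the scanned symbol, and the history is the stack of rules already applied. Let $\Omega$ require that the state be nonhalting and that each stack lie in $[d_0,d_0+R/(b-1)]$ for an admissible digit $d_0$. For large $b$, the form $\iota=(0,1,R,R^2,R^3)$ is within $\frac14$ of an integer $j$ that determines the state and the three leading digits.

Pushing is the map $s\mapsto d+s/b$, popping is $s\mapsto b(s-d)$, and a change of state is a translation. Each rule therefore acts by an invertible rational matrix. Let $A_j^+$ be the matrix of the current rule, and $A_j^-$ the inverse of the matrix of the rule on top of the history.

A run indexed by $\bZ$ gives (a). For (b), expand the tapes of the first point of an orbit in base $b$, and replace inadmissible digits by $0$. While the orbit stays in $\Omega$, it reads only admissible digits, so it follows the run of $\TM$ from this configuration.
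\end{proof}

\section{A feedback system that tests mortality}\label{sec:feedback}

A \emph{hinge potential} is a finite sum $\psi(X)=\sum_jc_jh(\ell_j^\top X)$ with rational $\ell_j$ and rational $c_j$ of either sign. Its \emph{weight} $\sum_j|c_j|\,\|\ell_j\|_1^2$ bounds the Lipschitz constant of $\nabla\psi$. The gradient is positively homogeneous. In this section we study systems
\begin{equation}\label{eq:sys}
X_i=G_i\,\partial_i\psi(X)+e_i,\qquad |e_i|\lesssim0,
\end{equation}
in which each coordinate $X_i$ is assigned one of three \emph{gains} $G_i\in\{G_+,G_-,G_0\}\subset\mathbb{Q}(\zeta)$. The gains will be supplied by the optimization method, and $e$ will account for its initial point.

Fix an integer $m\ge1$, an even integer $T$ and rationals $0<\beta'<\beta<1$. Put
\[
K(\zeta):=\Bigl(\frac{\beta\zeta}{1-\zeta}\Bigr)^m,\qquad \hat G(\zeta):=G\Bigl(\frac{\zeta}{1+\beta}\Bigr).
\]
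The coefficients of $K$ are nondecreasing. They vanish for $j<m$, and $K[m]=\beta^m$. Dividing all signals by $(1+\beta)^k$ turns a gain $G$ into $\hat G$, and $\hat K(1)=1$. Below, $\nu$ is a sufficiently large absolute integer constant.

\begin{assumption}\label{as:gain}
The gains satisfy the following conditions.
\begin{enumerate}
\item[(i)] There is a nonnegative sequence $E$ with $|G_\pm\mp K|\le E$, $|G_0|\le K+E$ and $\delta:=\|E\|_1\le T^{-\nu}(\beta'/\beta)^m$.
\item[(ii)] $G_+=\beta^mU/((1-\zeta)^mV)$ for rational polynomials $U,V$ with
\[
m\lceil m/\beta\rceil+\deg U+\deg V\le T/2,\qquad \|\hat U\|_1+(1+\beta)^{-m}\|\hat V\|_1\le T|\hat U(1)|/8 .
\]
\item[(iii)] $\hat G_0=B/D$ for coprime rational polynomials of degree at most $T/2$, with $D[0]D[1]\ne0$. For $\omega\in\{1,e^{2\pi\mathrm{i}/(4T)}\}$, the only zero of $D(\omega)B(\zeta)-B(\omega)D(\zeta)$ in $|\zeta|\le1+\beta$ is a simple zero at $\omega$.
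\end{enumerate}
\end{assumption}

We scale $B$ and $D$ so that their coefficients have modulus at most $1$. A quantity is called \emph{moderate} if it is at most $C_\TM T^{\nu_0}$, where $\nu_0$ is absolute and $C_\TM$ is computable from $\TM$ alone.

\begin{lemma}\label{lem:pulse}
There are rational sequences $w$ and $v$, bounded by $T$ and supported in $[-T/2,3T/2)$, such that $w=\hat G_+v$ and $w=1$ on $[0,T)$.
\end{lemma}
\begin{proof}
Let $\Xi$ be the average of $\zeta^j$ over $0\le j<\lceil m/\beta\rceil$, and let $\mathbf{1}$ be the indicator of $[-T/2,T)$. Take
\[
w=\frac{\hat U\,\Xi^m}{\hat U(1)}\,\mathbf{1},\qquad v=\frac{\hat V}{(1+\beta)^m\hat U(1)}\Bigl(\frac{(1+\beta-\zeta)\Xi}{\beta}\Bigr)^m\mathbf{1}.
\]
We have $\|(1+\beta-\zeta)\Xi/\beta\|_1\le1+2/m$ and $(1+2/m)^m<8$. All claims now follow from Assumption \ref{as:gain}(ii).
\end{proof}

We next turn a sequence $(r_l)_{l\in\bZ}$ in $\Omega$ into a signal $x=(a,\theta,u,\chi)$. It consists of an amplitude $a\in\bR$, a clock $\theta\in\bR^{4T}$, four data blocks $u_0,\dots,u_3\in\bR^5$, and test blocks $\chi_\sigma\in\bR^5$, with $\sigma\in\bZ/4T\bZ$:
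\begin{equation}\label{eq:ideal}
\begin{array}{c|c|c|c}
\text{coordinate}&\text{gain}&\text{value at time }k&\text{input at time }k\\\hline
a&G_+&1&1/\hat G_+(1)\\
\theta_\sigma&G_+&\sum_{l\equiv\sigma\,(4T)}w^{k-l}&\sum_{l\equiv\sigma\,(4T)}v^{k-l}\\
u_i&G_+&\sum_{l\equiv i\,(4)}w^{k-lT}r_l&\sum_{l\equiv i\,(4)}v^{k-lT}r_l\\
\chi_\sigma&G_0&\sum_{l\equiv\sigma\,(4T)}B[k-l]\,r_{\lfloor(l+1)/T\rfloor}&\sum_{l\equiv\sigma\,(4T)}D[k-l]\,r_{\lfloor(l+1)/T\rfloor}
\end{array}
\end{equation}
In each row, the value is $\hat G$ applied to the input. Note that $\hat G_+(1)\ge1-\delta\ge\frac12$.

Call $\tau=k\bmod4T$ the \emph{phase}, and put $\pi_\tau x:=u_{\lfloor\tau/T\rfloor}$. For $l=\lfloor k/T\rfloor$ we have $\pi_\tau x^k=r_l$, and only $r_{l-1},r_l,r_{l+1}$ occur in \eqref{eq:ideal}. Substituting $A_j^-r,\ r,\ A_j^+r$ for them writes the value as $M_{\tau j}r$ and the input as $F_{\tau j}r$. These matrices are moderate, and $\pi_\tau M_{\tau j}=I$.

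In each row of \eqref{eq:ideal}, at most one summation index contributes to the value or the input. Corresponding rows of $M=M_{\tau j}$ and $F=F_{\tau j}$ are therefore multiples of one row vector, so $F^\top M$ is symmetric. Consequently
\begin{equation}\label{eq:Q}
Q_{\tau j}:=F\pi_\tau+\pi_\tau^\top F^\top-\pi_\tau^\top F^\top M\pi_\tau\quad\text{is symmetric, and}\quad Q_{\tau j}M=F .
\end{equation}

Let $\Theta_\tau$ be the value of the clock at phase $\tau$. Let $\cC_\tau$ be the polytope of all $x$ such that
\begin{itemize}
\item $a=1$, $\theta=\Theta_\tau$, $\pi_\tau x\in\operatorname{conv}\Omega$ and $\|x\|_\infty\le T\max_\Omega\|r\|_\infty$;
\item the first entry of $\chi_\sigma$ is $B[(\tau-\sigma)\bmod4T]$, and $\chi_\sigma=0$ if $(\tau-\sigma)\bmod4T>T/2$.
\end{itemize}
A vector is \emph{legal} if it is a nonnegative multiple of some $x\in\cC_\tau$ with $\pi_\tau x\in\Omega$. Its \emph{type} is $(\tau,j)$, where $j$ is the integer nearest to $\iota(\pi_\tau x)$. All values in \eqref{eq:ideal} are legal.

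To switch between the matrices \eqref{eq:Q}, we use
\[
\Gamma(b,\ell):=h(b+\ell)+h(b-\ell)-2h(b).
\]
This function equals $\ell^2$ for $b\ge|\ell|$ and $0$ for $b\le-|\ell|$. Moreover,
\[
\partial_b\Gamma(b,\ell)=(b+\ell)_++(b-\ell)_+-2b_+=(|\ell|-|b|)_+ .
\]

\begin{lemma}\label{lem:pot}
One can compute the following rational objects.
\begin{enumerate}
\item[(a)] A function $\psi_0(x,p)=\sum_\mu c_\mu\Gamma(b_\mu(x)-p,\ell_\mu(x))$, with a moderate number of terms, moderate coefficients and moderate linear forms $b_\mu,\ell_\mu$. Every legal $x$ of type $(\tau,j)$ satisfies $|b_\mu(x)|\ge|\ell_\mu(x)|$ for all $\mu$, and $\nabla_x\psi_0(x,0)=Q_{\tau j}x$.
\item[(b)] A nonnegative function $\varrho(x)=\sum_id_i(\ell_i^\top x)_+$, with $\sum_i|d_i|\le1$ and $\|\ell_i\|_1\le1$, that vanishes exactly on the legal vectors.
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $\Theta_\tau$ are cyclic shifts of each other, so they have equal norms. Each has an entry $1$ and $2T$ cyclically consecutive zeros. Repeating any nonzero shift leads from that entry to one of those zeros in fewer than $4T$ steps. Hence $\|\Theta_\tau-\Theta_{\tau'}\|\ge1/(4T)$ for $\tau\ne\tau'$. The linear form
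\[
\phi_\tau(x):=32T^2\bigl(\langle\Theta_\tau,\theta\rangle-\|\Theta_0\|^2a\bigr)
\]
therefore vanishes on $\cC_\tau$ and is at most $-1$ on every other $\cC_{\tau'}$.

(a) For a large moderate $C$, put
\[
b^\pm_{\tau j}(x):=C\bigl(\iota(\pi_\tau x)-(j\pm\tfrac12)a+C\phi_\tau(x)\bigr).
\]
On legal vectors, $|b^\pm_{\tau j}(x)|\ge2\|x\|_\infty$. For nonzero legal $x$, the two forms have different signs exactly when $x$ has type $(\tau,j)$, and then $b^-_{\tau j}(x)>0$. Write
\[
\tfrac12x^\top Q_{\tau j}x=\tfrac18\sum_{i,i'}(Q_{\tau j})_{ii'}\bigl[(x_i+x_{i'})^2-(x_i-x_{i'})^2\bigr].
\]
Replace each square $\ell^2$ by $\Gamma(b^-_{\tau j}-p,\ell)-\Gamma(b^+_{\tau j}-p,\ell)$, and sum over all types.

(b) We add nonnegative terms that impose the conditions one after another. Terms $(\ell^\top x)_+$ restrict $x$ to the polyhedral cone generated by $\bigcup_\tau\cC_\tau$. Nonzero points of this cone have $a>0$, so we may take $a=1$. A term $\partial_b\Gamma(\ell^\top x-\alpha a,\epsilon a)$ then excludes exactly the points with $|\ell^\top x-\alpha|<\epsilon$.

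With such terms, restrict each coordinate of $\theta$ to the values it takes on $\{\Theta_\tau\}$. This confines $\theta$ to a finite grid. Restricting in the same way one rational form that is injective on the grid forces $\theta=\Theta_\tau$ for some $\tau$. The $\Theta_\tau$ are distinct points of a sphere, so $x\in\cC_\tau$.

Finally, remove the gaps of $\Omega$ from each coordinate of $\pi_\tau x$. Here we add a large multiple of $\phi_\tau$ to the first argument of $\partial_b\Gamma$, so that the term vanishes at all other phases. Rescaling gives the stated bounds.
\end{proof}

The function $\varrho$ sees only one time instant. The test blocks ensure that this suffices to verify a computation.

\begin{lemma}\label{lem:hist}
Let $\TM$ be mortal, and let $(x^k)_{k\le0}$ be a bounded sequence of legal vectors. Suppose that $\hat x^k:=(1+\beta)^{-k}x^k$ satisfies $D\hat\chi=B\,\nabla_\chi\psi_0(\hat x,0)$. Then $x^k=0$ for all $k$.
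\end{lemma}
\begin{proof}
Let $\hat x^k$ have amplitude $a_k$ and type $(\tau_k,j_k)$. By \eqref{eq:Q}, the input $\nabla_\chi\psi_0(\hat x^k,0)$ is the $\chi$-part of $F_{\tau_kj_k}\pi_{\tau_k}\hat x^k$.

\emph{Step 1: the clock runs correctly.} Take $\omega$ as in Assumption \ref{as:gain}(iii), and put $s^k:=a_k\omega^{-\tau_k}$. Multiply the first entry of $\hat\chi_\sigma$ by $\omega^{-\sigma}$ and sum over $\sigma$. This gives $B(\omega)s^k$, and the same sum of inputs gives $D(\omega)s^k$. Hence
\[
\bigl(D(\omega)B(\zeta)-B(\omega)D(\zeta)\bigr)s=0 .
\]
Thus $s^k$ is a combination of terms $k^i\zeta_*^{-k}$, where $\zeta_*$ runs over the zeros of this polynomial. Since $s^k=O((1+\beta)^{-k})$ as $k\to-\infty$, no zero with $|\zeta_*|>1+\beta$ occurs. So $s^k$ is a multiple of $\omega^{-k}$.

The case $\omega=1$ shows that $a_k$ is constant. If the constant is zero, we are done. Otherwise scale it to $1$. The other value of $\omega$ shows that $\tau_k-k$ is constant modulo $4T$. After a shift of time, $\tau_k\equiv k$.

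\emph{Step 2: the machine runs correctly.} Put $r(k):=\pi_{\tau_k}\hat x^k\in\Omega$, and fix a sufficiently negative $l$. The value and the input of the block $\chi_{l\bmod4T}$ vanish outside the windows $[l,l+T/2]+4T\bZ$. Let $P_{\rm out}$ and $P_{\rm in}$ be their generating polynomials on $[l,l+T/2]$, with time counted from $l$.

The windows are far enough apart that $DP_{\rm out}=BP_{\rm in}$. Since $B$ and $D$ are coprime and $\deg P_{\rm in}\le\deg D$, the polynomial $P_{\rm in}$ is $D$ times a constant vector. Now $P_{\rm in}[1]=D[1]\,r(l+1)$. Also $P_{\rm in}[0]=D[0]\,\Phi^+(r(l))$ if $T$ divides $l+1$, and $P_{\rm in}[0]=D[0]\,r(l)$ otherwise. Hence $r(l+1)=\Phi^+(r(l))$ in the first case and $r(l+1)=r(l)$ in the second. This gives arbitrarily long orbits in $\Omega$, contrary to Lemma \ref{lem:TM}(b).
\end{proof}

We now add the inhibitor $p$. It is produced whenever $x$ is not legal, it reinforces itself, and it switches $\psi_0$ off once it is large.

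\begin{proposition}\label{prop:main}
There is a computable $T_0(\TM)$ with the following property. Under Assumption \ref{as:gain} with $T\ge T_0(\TM)$, one can compute a hinge potential $\psi$ of weight at most $T^\nu$ and an assignment of gains such that:
\begin{enumerate}
\item[(a)] if $\TM$ is immortal, then \eqref{eq:sys} with $e=0$ has a solution on $\bZ$ for which $(1+\beta)^{-k}\|X^k\|$ is bounded above and away from zero;
\item[(b)] if $\TM$ is mortal, then every solution of \eqref{eq:sys} on $k\ge0$ is $O((1+\beta')^k)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: construction.} Let $X=(x,\xi_+,\xi_-)$, where the scalars $\xi_\pm$ have gains $G_\pm$. Put $p:=\xi_++\xi_-$ and $p':=(\xi_+-\xi_-)/2$. Choose a moderate integer $L\ge1$ that bounds all $\|b_\mu\|_1+\|\ell_\mu\|_1$ and satisfies $\|\nabla\psi_0\|_1\le L(L\|x\|_1-p)_+$. With $L_0:=32L^3$, define
\[
s(x,p):=\varrho(x)+\sum_\mu|c_\mu|\,\partial_b\Gamma(b_\mu(x)-p,\ell_\mu(x))+L_0\sum_{i,\pm}\bigl[(\pm x_i)_+-(\pm x_i-p)_++(-p)_+\bigr].
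\]
Every summand is nonnegative. We have $s\ge|\partial_p\psi_0|$ and $s\ge L_0\min\{p_+,\|x\|_1\}$, and $s(x,0)=0$ exactly for legal $x$.

Expand $s=\sum_id_i(\ell_i^\top x-\epsilon_ip)_+$, where $\epsilon_i\in\{0,1\}$ and $\|\ell_i\|_1\le L$. Put $L_1:=(L+1)\sum_i|d_i|$ and
\[
\psi:=\psi_0+\sum_id_i\bigl[h(\ell_i^\top x-\epsilon_ip+p')-h(\ell_i^\top x-\epsilon_ip)\bigr]+(L_0+1)L_1\bigl[h(p')-h(-p')\bigr].
\]
This hinge potential has moderate weight. Write
\[
S:=\partial_{p'}\psi,\qquad J:=\|\nabla_x\psi\|_1+|\partial_p\psi|,\qquad R:=\|x\|_1+|p'|,
\]
and use the norm $\|X\|:=R+|p|$. Since $t\mapsto t_+$ is $1$-Lipschitz,
\begin{equation}\label{eq:SJ}
S\ge s+L_0L_1|p'|\ge|\partial_p\psi|,\qquad J\le L(L\|x\|_1-p)_++L_1|p'|,\qquad J+3S\le L_2\|X\|
\end{equation}
for a moderate $L_2$. We choose $\nu$ and $T_0(\TM)$ so that the finitely many moderate expressions appearing in this proof are less than $T^\nu$.

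If $x$ is legal and $p=p'=0$, then $\partial_p\psi=S=0$ and $\nabla_x\psi=Q_{\tau j}x$. Take the sequence of Lemma \ref{lem:TM}(a), multiply the values \eqref{eq:ideal} by $(1+\beta)^k$, and set $\xi_\pm=0$. By \eqref{eq:Q} this is a solution, which proves (a).

From now on, $\TM$ is mortal and $X$ solves \eqref{eq:sys}. The sequence $P:=KS$ is nonnegative and nondecreasing, so $EP\le\delta P$. Since $\partial_{\xi_\pm}=\partial_p\pm\frac12\partial_{p'}$, Assumption \ref{as:gain}(i) and \eqref{eq:SJ} give
\begin{equation}\label{eq:three}
|p-P|\lesssim3ES,\qquad |p'|\lesssim(K+E)|\partial_p\psi|+ES,\qquad \|x\|_1\lesssim(K+E)\|\nabla_x\psi\|_1 .
\end{equation}

\emph{Step 2: $\|X\|\lesssim CP$ for some $C$.} Suppose not, and let $\bar e^k$ be a positive increasing polynomial bound on the errors $e$. For each positive integer $i$ there is a first time $k_i$ with $\|X^{k_i}\|>i(P^{k_i}+\bar e^{k_i})$. Then $k_i\to\infty$, and $\|X^k\|\le\|X^{k_i}\|$ for $k\le k_i$.

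Along a subsequence, $X^{k_i+k}/\|X^{k_i}\|$ converges for every $k\le0$. The limit $\bar X$ is bounded, satisfies $\|\bar X^0\|=1$, and obeys the recurrences obtained from \eqref{eq:sys} by dropping $e$ and clearing denominators.

For $k\le-m$ we have $\beta^mS^{k_i+k}\le P^{k_i}$, and hence $\bar S^k=0$. The first estimate in \eqref{eq:three}, whose polynomial error is $O(\bar e^k)$, then gives $\bar p^k=0$ by dominated convergence. By \eqref{eq:SJ}, $\bar p'^k=0$ and $\bar x^k$ is legal for $k\le-m$. Lemma \ref{lem:hist} shows that $\bar X^k=0$ for $k\le-m$.

If $\bar X$ vanishes before time $k$, then $\bar X_j^k=G_j[0]\,\partial_j\psi(\bar X^k)$ for every coordinate $j$. This forces $\bar X^k=0$, because $|G_j[0]|\le\delta$ and $\delta$ times the weight of $\psi$ is less than $1$. By induction $\bar X^0=0$, a contradiction.

\emph{Step 3: the constant improves to $C=2$.} Assume $\|X\|\lesssim CP$ with $C\ge1$. By \eqref{eq:SJ} and \eqref{eq:three},
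\[
\|x\|_1/C\lesssim\min\{p_+,\|x\|_1\}+3ES\le S/L_0+3ES,\qquad(-p)_+\lesssim3ES .
\]
It follows that
\[
J\le L^2\|x\|_1+L(-p)_++S/L_0\lesssim2L^2C\,(S/L_0+3ES).
\]
Since $KES=EP\le\delta P$, we obtain
\[
KJ\lesssim2L^2(1/L_0+3\delta)\,CP,\qquad E(J+3S)\lesssim L_2\delta\,CP .
\]
We have $2L^2/L_0=1/(16L)$ and $(6L^2+L_2)\delta\le1/(16L)$. So \eqref{eq:three} yields
\begin{equation}\label{eq:improve}
R\lesssim\frac{C}{8L}P,\qquad|p-P|\lesssim\frac{C}{8L}P .
\end{equation}
Thus $C$ may be replaced by $1+C/4$, and finitely many repetitions allow $C=2$. Then \eqref{eq:improve} gives $LR\lesssim P/4\lesssim p$.

\emph{Step 4: the feedback is off.} Every positive part in $\nabla\psi$ whose argument contains $p$ is at most $(LR-p)_+\lesssim0$. Enlarging the moderate constant $L_2$ if necessary, we get
\[
|\partial_p\psi|\lesssim0,\qquad\|\nabla_x\psi\|_1\lesssim L_1|p'|,\qquad S\lesssim L_2R .
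\]
By \eqref{eq:three}, $R\lesssim\mathcal{H}R$ with $\mathcal{H}:=L_2(1+L_1(K+E))E$. At $\zeta=1/(1+\beta')$,
\[
\mathcal{H}(\zeta)\le L_2\delta\bigl(1+L_1((\beta/\beta')^m+1)\bigr)<1 .
\]
Multiplying $R\lesssim\mathcal{H}R$ by $\zeta^k$ and summing over $k\le k_0$ bounds $\sum_{k\le k_0}R^k\zeta^k$ independently of $k_0$. Hence $R^k=O((1+\beta')^k)$. The same bound holds for $p$, since $|p|\lesssim L_2(K+3E)R$.
\end{proof}

\section{Convergence rate analysis}\label{sec:rate}

We now produce the gains of Assumption \ref{as:gain} from Proximal-Tracking on the given network. Put
\[
\Lambda(\zeta):=\frac{(I-\zeta\cW)^2}{1-\zeta}=I-\zeta\cW^2+\frac{\zeta}{1-\zeta}(I-\cW)^2 .
\]
A \emph{block} is a problem with costs $\frac12z^\top H_iz$, $H_i\succ0$, together with a vector $\ell$. On a block, \eqref{eq:PT} is linear. Let $\mathsf A$ be its iteration matrix and $H:=\operatorname{diag}(H_i)$. We abbreviate $\Lambda\otimes I_n$ to $\Lambda$. Eliminating $\by$ shows that $\det(I-\zeta\mathsf A)$ is a nonzero constant multiple of $(1-\zeta)^{(N-1)n}\det(\Lambda(\zeta)+H)$. The only fixed point is zero, so $1$ is not an eigenvalue.

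Suppose an input $v^k\ell$ is subtracted from $q_1^k$. Then the output $\ell^\top z_1^k$ responds with the \emph{transfer function} $\ell^\top[(\Lambda(\zeta)+H)^{-1}]_{11}\ell$.

\begin{lemma}\label{lem:schur}
Let $d:=(1,-1)^\top$. For $|\zeta|\le1$, the principal submatrix of $(1-\zeta)(\Lambda+I)$ on the indices $\{3,\dots,N\}$ is invertible. The Schur complement of $\Lambda+I$ onto $\{1,2\}$ is
\[
Y(\zeta)=\frac{\gamma\,dd^\top}{1-\zeta}+Y_0(\zeta),
\]
where $\gamma>0$ and $Y_0$ has no pole in $|\zeta|\le1$.
\end{lemma}
\begin{proof}
For $|\zeta|\le1$ and $\zeta\ne1$, we have $\operatorname{Re}\frac{\zeta}{1-\zeta}\ge-\frac12$. The Hermitian part of $\Lambda$ is therefore at least $I-\cW^2-\frac12(I-\cW)^2\succeq0$, so all principal submatrices of $\Lambda+I$ are invertible. At $\zeta=1$, the matrix $(1-\zeta)(\Lambda+I)$ equals $(I-\cW)^2$. This is positive semidefinite, and its kernel consists of the constant vectors. Its proper principal submatrices are thus invertible, and its Schur complement onto $\{1,2\}$ is $\gamma dd^\top$ with $\gamma>0$.
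\end{proof}

\begin{lemma}\label{lem:blocks}
There is a rational $\rho_0\in(0,1)$ with the following properties, where the \emph{gain} of a block is its transfer function evaluated at $\zeta/\rho_0$.
\begin{enumerate}
\item[(a)] Some rational block of spectral radius $\rho_0$ has a gain $G_0^\circ$ whose only pole in $|\zeta|\le1$ is a simple pole at $1$, and all of whose poles have positive real part.
\item[(b)] For every $m\ge1$ there are rational blocks of spectral radius $\rho_0$ with gains $G_\pm^\circ$ such that $G_\pm^\circ\mp(\zeta/(1-\zeta))^m$ has no pole in $|\zeta|\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: simple poles of both signs.} Consider blocks with $n=1$ and $\ell=1$. First let all $H_i=\alpha$. The eigenvalues are $1/(1+\alpha)$ and the roots $\mu$ of
\[
(1+\alpha)\mu^2-(2\lambda+\alpha)\mu+\lambda^2=0,
\]
where $\lambda<1$ runs over the eigenvalues of $\cW$. The nonzero roots have positive real part, and the roots tend to $\lambda$ as $\alpha\to0$. For small $\alpha$, the eigenvalue $1/(1+\alpha)$ is thus simple and strictly dominant. The corresponding polar part of the transfer function is $N^{-1}/(1+\alpha-\zeta)$.

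Next let $H_1=H_2=1+\alpha'$ with $\alpha'$ large, and $H_i=1$ for $i\ge3$. The conclusions of Lemma \ref{lem:schur} hold on a fixed closed disc of radius greater than $1$. There $Z:=\alpha'I+Y_0$ is invertible, and the reciprocal eigenvalues in the disc are the zeros of $1-\zeta+\gamma d^\top Z^{-1}d$. By Rouch\'e's theorem there is exactly one, $\zeta_*=1+2\gamma/\alpha'+O(\alpha'^{-2})$, and it is real. The formula
\[
(Y+\alpha'I)^{-1}=Z^{-1}-\frac{\gamma Z^{-1}dd^\top Z^{-1}}{1-\zeta+\gamma d^\top Z^{-1}d}
\]
shows that the polar part is a negative multiple of $1/(\zeta_*-\zeta)$.

If a scalar block has transfer function $G$, then lowering $H_1$ by $1/G(\zeta_1)$ changes it to
\begin{equation}\label{eq:move}
\bigl(1/G(\zeta)-1/G(\zeta_1)\bigr)^{-1}.
\end{equation}
This moves a simple pole to any nearby rational $\zeta_1$. Apply it to the second block, put $\rho_0:=1/\zeta_1$, and take $\alpha=\zeta_1-1$ in the first block. We obtain two rational blocks with simple, strictly dominant eigenvalue $\rho_0$. Their gains have polar parts $c_\pm/(1-\zeta)$ with $c_-<0<c_+$. The first block proves (a).

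\emph{Step 2: poles of any order and either sign.} Fix $m\ge1$ and $\epsilon\in\{\pm1\}$, and write
\[
1-\frac{u^m}{\prod_{j=1}^m(u+j)}=\sum_{j=1}^m\frac{b_j}{u+j},\qquad b_j\ne0 .
\]
For each $j$, choose $c_j\in\{c_+,c_-\}$ with the sign of $\epsilon b_j$. For a small rational $\eta>0$, use \eqref{eq:move} to move the pole of the corresponding gain to $1+j\eta$. Call the new gain $G_j$. As $\eta\to0$,
\[
\eta\,G_j(1-\eta u)\to c_j/(u+j)\qquad\text{uniformly near }u=0 .
\]
We seek $G=\sum_j\eta a_jG_j$ with $1-\epsilon G(1-\eta u)=O(u^m)$. These are $m$ rational linear equations for the $a_j$. The limiting system is of Vandermonde type, with unique solution $a_j=\epsilon b_j/c_j>0$. For small $\eta$ the solution is therefore rational, positive and bounded, and the coefficient of $u^m$ in $1-\epsilon G$ is close to $1/m!$.

Take the direct sum of the $m$ blocks, with $\ell=(\sqrt{\eta a_j})_j$, and subtract $\epsilon\ell\ell^\top$ from $H_1$. The resulting gain $G/(1-\epsilon G)$ has a pole of order $m$ at $1$, and its coefficient of $(1-\zeta)^{-m}$ has sign $\epsilon$. So $\rho_0$ is an eigenvalue of multiplicity at least $m$. This block is an $O(\eta)$ perturbation of a direct sum of $m$ blocks from Step 1. Hence $H_1\succ0$, and all remaining eigenvalues have modulus less than $\rho_0$.

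To make the data rational, write $\eta a_j=a/b$ with positive integers $a,b$. Replace the $j$th block by $ab$ copies, each with entry $1/b$ in $\ell$. An orthogonal change of coordinates recovers the previous block together with uncoupled copies, whose spectral radius is $\rho_0/(1+j\eta)<\rho_0$.

\emph{Step 3: prescribed polar parts.} By direct sums and scalings of $\ell$, the gains of rational blocks of spectral radius $\rho_0$ are closed under addition and positive rational multiples. By Step 2, we can match the coefficients of $(1-\zeta)^{-m},\dots,(1-\zeta)^{-1}$ one after another. This proves (b).
\end{proof}

\begin{theorem}\label{th:rate}
Fix a network and a penalty satisfying Assumption \ref{as:net}. No algorithm, given a problem in $\cQ$ and a rational $\varepsilon>0$, always returns a number within $\varepsilon$ of its rate $\rho$. This remains true if $f_2,\dots,f_N$ are quadratic and all local condition numbers are bounded by a constant depending only on $\cW$.
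\end{theorem}
\begin{proof}
Fix $m=2\nu$ and the three blocks of Lemma \ref{lem:blocks}. They do not depend on $\TM$. For a large integer $b$, put
\[
\beta=1/b,\qquad\beta'=\beta/2,\qquad T=4m^2b,\qquad G_\pm=\beta^mG_\pm^\circ,\qquad G_0=\beta^{2m}G_0^\circ .
\]
Since $m$ is even, these gains arise from rational scalings of the vectors $\ell$.

We check Assumption \ref{as:gain} for large $b$. The remainders in Lemma \ref{lem:blocks}(b) have summable coefficients, and $G_0^\circ$ has bounded coefficients. So (i) holds with $\delta=O(T^{-m})$. In (ii), the polynomials $U$ and $V$ are fixed, with $U(1)\ne0$. In (iii), $D[1]\ne0$ because the poles have positive real part. Finally, $G_0^\circ$ takes each sufficiently large value at most once in $|\zeta|\le1$, counted with multiplicity, and $\omega/(1+\beta)$ tends to its pole as $b\to\infty$.

Given $\TM$, choose $b$ so that also $T\ge T_0(\TM)$, and compute $\psi$ from Proposition \ref{prop:main}. Form the direct sum of one block for each coordinate of $X$, with the assigned gain. Let $\mathcal{L}z_1$ be the vector of their outputs, and subtract $\psi(\mathcal{L}z)$ from $f_1$.

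The gradient of this term has Lipschitz constant $O(\beta^mT^\nu)=O(T^{-\nu})$. Rewriting negative terms by $-h(t)=h(-t)-\frac12t^2$ changes $H_1$ by $O(T^{-\nu})$ in norm. For large $b$ the problem therefore lies in $\cQ$, has bounded condition numbers, and each $f_i$ is minimized at $0$.

By homogeneity, $X^k:=\rho_0^{-k}\mathcal{L}z_1^k$ solves \eqref{eq:sys}. The contribution $e$ of the initial state is polynomially bounded, because $\mathsf A/\rho_0$ has spectral radius $1$. If $\TM$ is mortal, then $\nabla\psi(X^k)=O((1+\beta/2)^k)$. The same bound follows for $\rho_0^{-k}(\bz^k,\by^k)$, so $\rho\le\rho_0(1+\beta/2)$.

If $\TM$ is immortal, take the solution of Proposition \ref{prop:main}(a) and drive the blocks from time $-\infty$ with the inputs $\rho_0^k\nabla\psi(X^k)$. The series for the state converges, and its output is $\rho_0^kX^k$. This is a trajectory of \eqref{eq:PT}, so $\rho\ge\rho_0(1+\beta)$.

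An approximation of $\rho$ within $\rho_0\beta/5$ would therefore decide immortality.
\end{proof}

We now turn to the question of whether the convergence is linear at all.

\begin{theorem}\label{th:linear}
Fix a network and a penalty satisfying Assumption \ref{as:net}, and start Proximal-Tracking from $\bz^0=\bg^0=\bq^0=0$. Given a problem in $\cQ^+$, it is undecidable which of the following holds, even if one of them is promised:
\[
\limsup_{k\to\infty}\|\bz^k-\bz^*\|^{1/k}<1\qquad\text{or}\qquad\limsup_{k\to\infty}k^2\|\bz^k-\bz^*\|>0 .
\]
\end{theorem}
\begin{proof}
We reduce from halting on the blank tape. Modify the machine so that, instead of halting, it enters a state $\star$ and remains there forever. Give $\star$ the largest number among the nonhalting states.

\emph{Step 1: the problem.} Let $(r_l)_{l\ge0}$ encode the run from the blank tape with an all-zero history, and put $r_l=r_0$ for $l<0$. Take the problem from the proof of Theorem \ref{th:rate}, with $\rho_0(1+\beta)<1$. Drive its blocks from time $-\infty$ with the inputs \eqref{eq:ideal}, multiplied by $(\rho_0(1+\beta))^k$. From time $T$ on, this is a linearly convergent trajectory of \eqref{eq:PT}, which we call the \emph{reference trajectory}.

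Its state at time $T$ is rational and computable, since the inputs \eqref{eq:ideal} are periodic in the distant past and the series is geometric. For now, we start from a small positive rational multiple of that state.

For large $C$, the linear form
\[
b(x):=(u_0)_{\rm state}-(\star-\tfrac12)a+C\phi_0(x)
\]
is positive somewhere on the reference trajectory exactly when the machine reaches $\star$. We regard $b$ as a form in $z$ through $\mathcal{L}$. Introduce a new coordinate $t$ with zero initial state. Add $\frac12t^2$ to every cost, $\frac23|t|^{3/2}$ to $f_1$ and $f_2$, and $h(b+t)$ to $f_1$.

If $\star$ is never reached, then $t\equiv0$ and the iterates follow the reference trajectory. The convergence is linear.

\emph{Step 2: reaching $\star$ destroys the linear rate.} Let $\mathbf t=(t_1,t_2)$ be the $t$-coordinates of agents $1$ and $2$, and put
\[
v_1=\sgn(t_1)|t_1|^{1/2}+(b+t_1)_+,\qquad v_2=\sgn(t_2)|t_2|^{1/2}.
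\]
Eliminating the other agents from \eqref{eq:PT} and using Lemma \ref{lem:schur} gives
\[
v=-Y\mathbf t=\mu\,d-Y_0\mathbf t,\qquad\mu^k:=\gamma\sum_{j\le k}(t_2^j-t_1^j).
\]
Suppose $\star$ is reached. If $\mathbf t\equiv0$, then $v\equiv0$, so $b\le0$ at all times and the reference trajectory is followed. This is impossible, so $\mathbf t\not\equiv0$.

Choose $\vartheta\in(0,1)$ with $\|Y_0[j]\|\le C_1\vartheta^j$, and set
\[
F^k:=\sum_{j\ge0}\vartheta^j\|\mathbf t^{k-j}\|_1,\qquad V^k:=\mu^k-\tfrac\gamma2F^k .
\]
We have $(t_1)_+\le v_1^2$ and $|t_2|=v_2^2$, so $t_2-t_1\ge\|\mathbf t\|_1-2\|v\|^2$. Also $\|v\|\le\sqrt2|\mu|+C_1F$. Hence
\[
V^k-V^{k-1}\ge\tfrac\gamma2(1-\vartheta)F^k-C_2\bigl((V^k)^2+(F^k)^2\bigr),
\]
with constants depending only on $\cW$. By \eqref{eq:fejer} and $|\mu|\le|t_2|^{1/2}+C_1F$, a small enough initial state keeps $C_2F^k\le\frac\gamma4(1-\vartheta)$ and $C_2|V^k|\le\frac12$ for all $k$. Then
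\[
V^k(1+C_2V^k)\ge V^{k-1}+\tfrac\gamma4(1-\vartheta)F^k .
\]
So $V^k>0$ from the first time at which $\mathbf t^k\ne0$, and afterwards $1/V^k\le1/V^{k-1}+C_2$. Therefore
\[
|t_2^k|^{1/2}+C_1F^k\ge\mu^k\ge V^k\ge c'/k
\]
for some $c'>0$ and all large $k$. This excludes $\|\mathbf t^k\|=o(k^{-2})$.

\emph{Step 3: starting from zero.} Let $(\bz^\circ,\by^\circ)$ be the initial state used above, and let $\bq^\circ$ stack the gradients at $\bz^\circ$. These are rational, because $t=0$ there. We arrange to reach this state in one step from $\bz^0=0$ and $\by^0:=\by^\circ-(I-W)\bz^\circ$.

Introduce a coordinate $s$ with cost $\frac12s^2$ at every agent. Give it the common initial value $2R+1$ and zero $\by$-component. Let $(\ell_i)_i:=-(I-W)\by^0-\bz^\circ-\bq^\circ$, and add to $f_i$ the term
\[
h\bigl(\ell_i^\top(z-z_i^\circ)+s-R+1\bigr).
\]
Substitution in \eqref{eq:PT} shows that the first iterate is $(\bz^\circ,\by^\circ)$, with $s=R$. Without the new terms, $s$ would then halve at each step, and $\bz$ would obey the bound \eqref{eq:fejer}. For a computably large integer $R$, the new terms therefore vanish at all later iterates and near the solution.

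Finally, translate $s$ by $2R+1$, and add the linear term $((I-W)\by^0)_i^\top z$ to $f_i$. These terms sum to zero, and their only effect in \eqref{eq:PT} is to replace $\by$ by $\by-\by^0$. The initial state is now zero, and the errors are unchanged.
\end{proof}

\begin{remark}
Problems in $\cQ^+$ are semialgebraic. Calmness, metric subregularity and quadratic growth are first-order statements over the reals, so they are decidable by Tarski's theorem \cite{Tarski}. By Theorem \ref{th:linear}, no first-order condition that can be written down effectively from the data is necessary and sufficient for linear convergence of the algorithm in \cite{YX}.
\end{remark}

\begin{remark}
The problems in Theorem \ref{th:rate} have hinges whose kinks pass through the solution. This cannot be avoided: otherwise the iteration is affine near its limit, and $\rho$ is the spectral radius of a rational matrix. The dimension of our problems grows with the machine. So does the accuracy needed in Theorem \ref{th:rate}, and we do not know whether one fixed accuracy suffices on every network. The next section gives a fixed, large gap for ADMM.
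\end{remark}

\section{The alternating direction method of multipliers}\label{sec:admm}

Consider the quadratic program
\begin{equation}\label{eq:QP}
\min_z\ \tfrac12z^\top H_1z+\tfrac12z^\top H_2z\qquad\text{s.t.}\quad z_j\ge0\quad(j\in\mathcal I),
\end{equation}
with rational $H_1,H_2\succ0$. Let $f_1$ be the first term plus the indicator of the constraints, and let $f_2$ be the second term. We absorb a fixed rational penalty into the costs. ADMM then reads
\[
x^{k+1}=\prox_{f_2}(z^k-y^k),\qquad z^{k+1}=\prox_{f_1}(x^{k+1}+y^k),\qquad y^{k+1}=y^k+x^{k+1}-z^{k+1}.
\]
Define its rate by \eqref{eq:rho}. Put $u^k:=z^k+y^k$ and $R_i:=2\prox_{f_i}-I$. After the first step, or from a suitable start with any prescribed $u^0$, the method has the Douglas--Rachford form \cite{EB}
\begin{equation}\label{eq:DR}
u^{k+1}=\tfrac12(u^k+R_2R_1u^k),\qquad z^k=\prox_{f_1}(u^k).
\end{equation}

\begin{theorem}\label{th:admm}
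Fix $\varepsilon\in(0,\frac14)$. Given a problem \eqref{eq:QP}, it is undecidable whether $\rho\le\frac12+\varepsilon$ or $\rho\ge1-\varepsilon$, even if one of the two is promised.
\end{theorem}
\begin{proof}
Choose a rational $\beta'\in(0,2\varepsilon)$, and squares of rationals $\beta,\gamma$ with $1-2\varepsilon<\beta<\gamma<1$. For large $m$, put $T=6m^2$ and $\kappa:=(\beta^m/\gamma^{m-1})^{1/2}\in\mathbb{Q}$. Take
\[
G_\pm=\pm K,\qquad G_0=\kappa_0^2\,\zeta/(1-\zeta),
\]
with a small rational $\kappa_0\in(0,\kappa)$. Assumption \ref{as:gain} holds. In (i), take $E[j]=\kappa_0^2$ for $j<m$ and $E[j]=0$ otherwise. In (ii), take $U=\zeta^m$ and $V=1$. In (iii), $G_0$ is a M\"obius map. Given $\TM$, take $m$ large and let $\psi$ be given by Proposition \ref{prop:main}.

\emph{Step 1: chains.} To a coordinate $X_i$ with gain $\epsilon_iK$, where $\epsilon_i=\pm1$, assign variables $Z_{i,1},\dots,Z_{i,m}$, and put $X_i=\kappa Z_{i,m}$. To a coordinate with gain $G_0$, assign a single variable $Z_{i,1}$, and put $X_i=\kappa_0Z_{i,1}$ and $\epsilon_i=1$. Let $\Pi$ reverse the order of the $i$th chain and multiply it by $\epsilon_i$, for every $i$. This matrix is symmetric and orthogonal. Define
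\[
\Psi(Z):=\psi(X)+\frac\gamma2\sum_i\epsilon_i\sum_{j=1}^{m-1}Z_{i,j}Z_{i,m-j},
\]
where the outer sum runs over the chains of length $m$. The recursion
\begin{equation}\label{eq:chain}
Z^{k+1}-Z^k=\Pi\nabla\Psi(Z^k)
\end{equation}
increments $Z_{i,1}$ by $\epsilon_i\kappa\,\partial_i\psi$, and $Z_{i,j}$ by $\gamma Z_{i,j-1}$ for $j\ge2$. On the short chains, $\kappa_0$ replaces $\kappa$. Since $\kappa^2\gamma^{m-1}=\beta^m$, this realizes exactly the gains $G_\pm$ and $G_0$.

\emph{Step 2: the quadratic program.} Using $h(t)=\frac12t^2-h(-t)$ and $\frac abh(t)=ab\,h(t/b)$, write
\[
\Psi(Z)=\tfrac12Z^\top QZ-\sum_jh((AZ)_j)
\]
with rational $Q$ and $A$. We have $\|Q\|\le\gamma+\kappa^2T^\nu$ and $\|A\|^2\le\kappa^2T^\nu$. Since $\beta<\gamma$, the quantity $\kappa^2T^\nu$ tends to $0$ as $m\to\infty$. Fix a rational $\varsigma>0$ with $\gamma<\varsigma^2<1$. For large $m$, the matrices $Q/\varsigma^2$ and $\mathcal{E}:=\binom{\varsigma I}{-A}$ have norm less than $1$. Set
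\[
R_1(u',u''):=\bigl(Qu'/\varsigma^2,\ (-u'')_+\bigr),\qquad R_2:=\mathcal{E}\Pi\mathcal{E}^\top .
\]
A symmetric matrix $R$ with $\|R\|<1$ is the reflected proximal map of the quadratic with Hessian $(I-R)(I+R)^{-1}\succ0$. The map $t\mapsto(-t)_+$ is the reflected proximal map of $\frac12t^2$ restricted to $t\ge0$. Hence $R_1$ and $R_2$ come from a problem \eqref{eq:QP}.

\emph{Step 3: the rate.} By construction, $\mathcal{E}^\top R_1(\mathcal{E}Z)=\nabla\Psi(Z)$. By homogeneity, \eqref{eq:DR} gives $2^ku^k=u^0+\mathcal{E}Z^k$, where $Z^0=0$ and
\[
Z^{k+1}-Z^k=\Pi\mathcal{E}^\top R_1(u^0+\mathcal{E}Z^k).
\]
This is \eqref{eq:chain} with an error of norm at most $\|u^0\|$. A bounded error has a polynomially bounded effect along a chain, so $X$ solves \eqref{eq:sys}. If $\TM$ is mortal, then $X^k$, and hence $Z^k$, is $O((1+\beta')^k)$. Thus $\rho\le(1+\beta')/2\le\frac12+\varepsilon$.

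If $\TM$ is immortal, drive the chains from time $-\infty$ with the solution of Proposition \ref{prop:main}(a). This gives a solution of \eqref{eq:chain} with $\|Z^k\|\ge c'(1+\beta)^k$ for some $c'>0$. Then $u^k=2^{-k}\mathcal{E}Z^k$ solves \eqref{eq:DR}. The unconstrained part of $z^k$ is an invertible linear image of $2^{-k}Z^k$, so $\rho\ge(1+\beta)/2\ge1-\varepsilon$.
\end{proof}

\begin{corollary}
Let $\bar\rho$ be any upper bound on the rate of ADMM that is computable from the data of \eqref{eq:QP}. For every $\varepsilon\in(0,\frac14)$, there is a problem with $\rho\le\frac12+\varepsilon$ and $\bar\rho\ge1-\varepsilon$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:admm} with $\varepsilon/2$. If the claim failed, then $\bar\rho<1-\varepsilon$ in the first case of that theorem, while $\bar\rho\ge1-\varepsilon/2$ in the second. Computing $\bar\rho$ would separate the two cases.
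\end{proof}

Thus every computable rate bound for ADMM, including those derived from eigenvalues, Hoffman constants or calmness moduli, overestimates the asymptotic number of iterations per digit by an arbitrarily large factor on some strongly convex quadratic program.

\end{document}
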